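# Optimal convex corrections to the Naive Mean Field approximation for Linear Regression with arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of features $p$ is comparable to the sample size, the Naive Mean Field (NMF) approximation can miss the log-normalizing constant of Bayesian linear regression at leading order, and its credible intervals can undercover. Existing guarantees for better approximations require a random design or a spectral condition. We ask how accurate a tractable approximation can be when nothing is assumed about the correlations between features.

We give an explicit sequence of strongly convex variational problems. For every response and every design with columns of norm at most one, the $N$th problem gives the log-normalizing constant within $p\,(CN/\sigma^2)^{N+1}$, provided the noise variance $\sigma^2$ is at least $CN$. The result covers all bounded product priors and the Gaussian spike and slab prior. A suitable $N$ gives error $p\,e^{-c\sigma^2}$, together with posterior marginals and credible intervals whose average error is exponentially small in $\sigma^2$. We also prove that reaching error $p\,e^{-C\sigma^2}$ is NP-hard, even on instances where the NMF objective is strongly convex. Unless P = NP, the best accuracy per coordinate attainable in polynomial time is therefore $\exp(-\Theta(\sigma^2))$, and a convex program attains it.

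The proof adds one feature at a time. It shows that two small perturbations of the variational formula are a subsolution and a supersolution of the exact recursion for the normalizing constant.

## 1 Introduction

Variational inference replaces integration against a posterior by optimization. For linear regression, NMF is correct to leading order when the off-diagonal part of $X^TX$ has squared Frobenius norm $o(p)$ [2]. Qiu [1] studied iid Gaussian designs with $n=\Theta(p)$, where this condition fails. Assuming a convex NMF objective, that work derives the limits of the NMF free energy and coverage rate. Numerical evaluation of these limits shows a gap of order $p$ and undercoverage.

For iid Gaussian designs, the remedy is the TAP free energy [3, 4, 5, 6]. Its correction term is specific to that ensemble, whereas real features often come in large, strongly correlated groups. One observation in [1] does not depend on the ensemble. If the prior is supported on $[-1,1]$, the columns have unit norm and $\sigma^2>1$, then the NMF objective is strongly convex however the features are correlated. This suggests a question: **at high noise, how accurate can a convex variational approximation be for all designs at once?** In this paper we answer it up to the constant in an exponent.

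We first fix the model. Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and priors $\pi_1,\dots,\pi_p$, the posterior $\mu$ and its normalizing constant are
$$
\mu(d\beta)=\frac1{\mathcal Z}\,e^{-\|y-X\beta\|^2/(2\sigma^2)}\prod_i\pi_i(d\beta_i),\qquad
\mathcal Z=\int e^{-\|y-X\beta\|^2/(2\sigma^2)}\prod_i\pi_i(d\beta_i).
$$
We write $x_i$ for the $i$th column of $X/\sigma$ and $\mu_i$ for the $i$th marginal of $\mu$.

**Definition 1 (Tilts and cumulants).** Let $c_i(t)=\log\int e^{t\beta}\pi_i(d\beta)$ and $\pi_i^t(d\beta)=e^{t\beta-c_i(t)}\pi_i(d\beta)$. For $\theta\in\mathbb R^n$, put
$$
S(\theta)=\tfrac12\|\theta\|^2+\sum_i c_i(x_i\cdot\theta),\qquad \kappa_{i,k}=c_i^{(k)}(x_i\cdot\theta),
$$
$$
H=\nabla^2S=I+\sum_i\kappa_{i,2}\,x_ix_i^T,\qquad G_{ij}=x_i^TH^{-1}x_j,\qquad L=\log\det H .
$$

By convex duality,
$$
\min_\theta\{S(\theta)-\theta\cdot y/\sigma\}=-\min_u\Big\{\frac{\|y-Xu\|^2}{2\sigma^2}+\sum_ic_i^*(u_i)\Big\}.
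$$
The objective on the right is the NMF objective of [1] with the diagonal tilts $d_i$ set to zero. We correct it in the dual variable $\theta$.

**Definition 2 (Loop terms).** Let $\Gamma_1=-L/2$. For $\ell\ge2$, an *$\ell$-loop diagram* consists of:

- $m\geq 1$ labelled vertices, where vertex $j$ has $k_j\ge3$ labelled half-edges and $\sum_j(k_j-2)=2\ell-2$;
- a pairing of the half-edges whose multigraph is connected and has no bridge. Self-loops are allowed.

Set
$$
\Gamma_\ell(\theta)=\sum_{\text{diagrams}}\frac1{m!\,k_1!\cdots k_m!}\sum_{i_1,\dots,i_m=1}^p\ \prod_{j}\kappa_{i_j,k_j}\prod_{\text{edges }jj'}\big(-G_{i_ji_{j'}}\big).
$$
For example, $\Gamma_2=\frac18\sum_i\kappa_{i,4}G_{ii}^2-\frac1{12}\sum_{i,j}\kappa_{i,3}\kappa_{j,3}G_{ij}^3$.

**Definition 3 (Variational problem of level $N$).** Let $\Phi_N=S+\Gamma_1+\dots+\Gamma_N$, and
$$
\Psi_N^\eta=\min_{\theta\in\mathbb R^n}\big\{\Phi_N(\theta)+\eta L(\theta)-\theta\cdot y/\sigma\big\},\qquad \Psi_N=\Psi_N^0 .
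$$

As a formal series, this construction is classical. The first correction is that of the saddlepoint approximation [7], and the sum over bridgeless diagrams is the effective action of field theory [8, 9]. Related formal corrections to mean field theory appear in [10, 11]. Our contribution is to prove convexity and a remainder bound that are uniform in $n$, $p$, $X$ and $y$, and to show that the resulting rate is computationally optimal.

Remainder bounds for high-dimensional Laplace expansions [12] treat positive integrands whose dimension is small relative to a large parameter. Here the underlying integral is oscillatory, and the expansion parameter stays fixed as the dimension grows.

For $\pm1$ priors the posterior is an Ising model, and several algorithms apply under conditions on its interaction matrix $J$. Convex hierarchies are accurate when $\|J\|_F^2=o(p)$ [13]. Glauber dynamics mixes rapidly under a bound on the spectral width of $J$ [14], or on the top eigenvalue of $(\tanh J_{ij})$ [15]. Koehler, Lee and Risteski [16] allow large negative eigenvalues, using a variational problem closely related to our level zero, in time exponential in the trace of the negative part. In our setting that trace is of order $p/\sigma^2$. Our results need no condition beyond a bound on the diagonal of $X^TX$.

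## 2 Results

### 2.1 Notations and main assumptions

**Notations.** Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean norm for real or complex vectors and the operator norm for matrices. The product $x\cdot z$ is bilinear.

**Assumption 1 (Priors of scale $M$).** Each $c_i$ is finite on $\mathbb R$. For all $i$ and $t$, if $\beta\sim\pi_i^t$ and $s=\beta-\mathbb E\beta$, then
$$
\mathbb Es^2\le M^2,\qquad \mathbb E\big[s^2e^{|s|/M}\big]\le8\,\mathbb Es^2 .
$$

**Assumption 2 (Column norms).** For all $i$, $\;M^2(X^TX)_{ii}/\sigma^2\le\varepsilon$.

Thus $\varepsilon$ bounds the signal-to-noise ratio of a single feature. The operator norm of $X$ is otherwise unrestricted, and $y$ need not come from the model. Errors are measured against
$$
\mathcal I=\log\det\big(I+M^2X^TX/\sigma^2\big)\le n\log(1+p\varepsilon/n)\le p\varepsilon .
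$$
Note that $0\le L(\theta)\le\mathcal I$ for all $\theta$.

### 2.2 Main results

**Theorem 1.** There are absolute constants $C_0$ and $c_0\le1/(eC_0)$ with the following property. Suppose Assumptions 1 and 2 hold, $N\ge1$ and $N\varepsilon\le c_0$. Put $\delta=(C_0N\varepsilon)^N$. Then for all $n,p,X,y$:

(a) For $|\eta|\le1$ and all $\theta$, $\ \frac12H\preceq\nabla^2(\Phi_N+\eta L)\preceq\frac32H$. In particular, the objectives in Definition 3 are strongly convex.

(b) $\Psi_N^{-\delta}\le\log\mathcal Z\le\Psi_N^{\delta}$. In particular,
$$
|\log\mathcal Z-\Psi_N|\le(C_0N\varepsilon)^N\,\mathcal I .
$$

The same optimization gives marginals, by differentiating with respect to the prior as in linear response methods [17]. Let $\hat\theta$ be the minimizer defining $\Psi_N$. Regard $\Gamma_1+\dots+\Gamma_N$ as a function of the numbers $\kappa_{i,k}$, $2\le k\le2N$, and let $g_{i,k}$ be its partial derivatives at $\hat\theta$. Define
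$$
\hat\mu_i=\Big(\pi_i^t+\sum_{k=2}^{2N}g_{i,k}\,\partial_t^k\pi_i^t\Big)\Big|_{t=x_i\cdot\hat\theta}.
$$
This is a tilt of the prior multiplied by a polynomial, and it has total mass one. Let $Q_i$ be its positive part, normalized to a probability measure.

**Theorem 2.** Under the conditions of Theorem 1,
$$
\sum_{i=1}^pd_{\rm TV}(\mu_i,Q_i)^2\le C\delta\,\mathcal I .
$$

### 2.3 Priors of finite scale

**Lemma 1.** Every prior supported on $[-M,M]$ satisfies Assumption 1. Every finite mixture of centered Gaussians, possibly with a point mass at zero, satisfies it for some finite $M$ depending only on the mixture.

The second class includes the Gaussian spike and slab prior, the running example of [1]. The first requires neither symmetry nor log-concavity.

## 3 Log normalizing constant: the optimal accuracy

Taking $N=\lfloor c_0/\varepsilon\rfloor$ in Theorem 1 gives $\delta\le e^{-N}$, and hence the following.

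**Corollary 1.** If $\varepsilon\le c_0$ and $N=\lfloor c_0/\varepsilon\rfloor$, then $|\log\mathcal Z-\Psi_N|\le e^{-c/\varepsilon}\,\mathcal I\le p\,e^{-c/\varepsilon}$.

For comparison, take a standard Gaussian prior and a design made of mutually orthogonal groups of $g$ identical unit columns. The NMF error is
$$
\frac p2\Big[\log(1+\sigma^{-2})-\frac1g\log(1+g\sigma^{-2})\Big],
$$
which is of order $p/\sigma^2$ when $g\ge\sigma^2\ge 2$. An expansion in powers of $X^TX/\sigma^2$ diverges on this example once $g>\sigma^2$.

Each diagram in $\Gamma_\ell$ is a sum over at most $2\ell-2$ indices, and by Theorem 1(a) the objective has condition number at most $3(1+p\varepsilon)$. So for fixed $\varepsilon$, gradient descent computes $\Psi_N$ in polynomial time whenever the cumulants can be evaluated efficiently. The next theorem shows that no polynomial-time method has a better rate.

**Theorem 3.** There is an absolute constant $C$ such that, for each fixed $\sigma^2\ge2$, the following problem is NP-hard. The prior is uniform on $\{-1,1\}$ and $y=0$. Given a rational $p\times p$ matrix $X$ with columns of norm at most one and $\|X\|^2\le e^{C\sigma^2}$, compute $\log\mathcal Z$ within additive error $p\,e^{-C\sigma^2}$.

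For this prior and columns of norm at most one, Corollary 1 applies with $\varepsilon=1/\sigma^2$. So for every sufficiently large $\sigma^2$, error $p\,e^{-c\sigma^2}$ is attainable in polynomial time, and error $p\,e^{-C\sigma^2}$ is not, unless P = NP.

The hard instances have $n=p$ and bounded spectrum. Their NMF objective is strongly convex because $\sigma^2>1$. Thus, unless P = NP, there is no fixed noise level, however high, at which an efficiently computable correction to NMF has error $o(p)$ for all designs.

## 4 Uncertainty quantification: the average coverage rate

Now suppose the model is well specified: $\beta^\star\sim\prod_i\pi_i$ and $y\sim\mathcal N(X\beta^\star,\sigma^2I)$, with $X$ any fixed design. Choose sets $I_i=I_i(y)$, for instance credible intervals of $Q_i$. Their realized and nominal average coverage rates are
$$
\mathcal R=\frac1p\sum_i\mathbf 1\{\beta_i^\star\in I_i\},\qquad \mathcal R_0=\frac1p\sum_iQ_i(I_i).
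$$

**Corollary 2.** Under the conditions of Theorem 1, for every $y$ and every $u$ with $C\sqrt{\delta\mathcal I/p}\le u\le1$,
$$
\mathbb P\big(|\mathcal R-\mathcal R_0|>u\mid y\big)\le2e^{-cpu^2}.
$$

For fixed $\varepsilon$ and $N$ as in Corollary 1, the coverage is therefore within $Ce^{-c/\varepsilon}$ of its nominal value with probability tending to one, uniformly over designs.

## 5 Discussion: Extensions and Limitations

If the prior has a Gaussian component, the noise need not be large.

**Corollary 3.** Suppose the $i$th prior is $\pi_i*\mathcal N(0,\Delta^2)$, where $\pi_i$ satisfies Assumption 1. Let $P$ be the orthogonal projection onto the row space of $X$, and suppose $(M/\Delta)^2\max_iP_{ii}\le\varepsilon\le c_0/N$. Then for every $\sigma>0$, the function $\Phi_N$ is strongly convex and $|\log\mathcal Z-\Psi_N|\le(C_0N\varepsilon)^Np\varepsilon$.

For example, if all $P_{ii}$ are $O(n/p)$ and $M/\Delta$ is fixed, the error per observation can be made exponentially small in $p/n$ at every noise level.

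Our bounds are deterministic, so they hold simultaneously over all admissible priors and noise levels. Selecting a prior by maximizing $\Psi_N$ therefore maximizes $\log\mathcal Z$ up to $2\delta\mathcal I$. Uniformity of this kind is raised in [1] in connection with hyperparameter selection.

The results have three main limitations.

- The parameter $\varepsilon$ must be below an absolute constant, which we have not optimized. We do not cover the whole convexity regime of [1], and the constants in the exponents of Corollary 1 and Theorem 3 differ.
- The degree of the polynomial running time grows with $N$.
- Theorem 3 is a worst-case statement. For iid Gaussian designs, TAP reaches error $o(p)$ under the conditions of [4, 5, 6]. We do not determine the optimal accuracy when $X$ is arbitrary but $y$ is drawn from the model.

## 6 Proof strategy

Take $\sigma=1$. Fourier inversion writes $\mathcal Z$ as an integral of $e^{S(\theta)-\theta\cdot y}$ over imaginary $\theta$, and $\Psi_N$ is a truncated formal expansion of that integral. We never estimate this oscillatory integral. We use instead the recursion
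$$
\mathcal Z_j(y)=\int\mathcal Z_{j-1}(y-\beta x_j)\,\pi_j(d\beta),\tag{1}
$$
where $\mathcal Z_j$ is the normalizing constant for the first $j$ columns. This recursion preserves inequalities. It therefore suffices to show that $\exp\Psi_N^{\delta}$ is a supersolution and $\exp\Psi_N^{-\delta}$ is a subsolution. Checking a candidate formula against an exact recursion is a known technique in asymptotic enumeration [18].

The check has three parts.

1. Derivatives of bridgeless diagrams obey bounds free of the dimension and of $\|X\|$. We adapt the method of Mingo and Speicher [19], which writes a graph sum as a product of operators.
2. We insert a parameter $\hbar$ that counts loops. For $\hbar<0$ the expansion describes a real log-concave integral, and Laplace's method shows that the recursion holds to order $\hbar^N$. The change caused by one column is holomorphic for $|\hbar|\lesssim1/(N\varepsilon)$. Cauchy's estimate then carries the identity to $\hbar=1$ with a small defect.
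3. The defect is at most $(CN\varepsilon)^N$ times the increase in $L$ caused by that column. Adding $\pm\delta L$ to the objective therefore fixes its sign.

Theorem 3 is a reduction from MAX-CUT through gadgets with two phases, in the tradition of [20]. The phases come from the periodicity that a lattice retains after Gaussian smoothing, which Poisson summation shows to be exponentially small, as in [21].

## References

[1] J. Qiu. Sub-optimality of the Naive Mean Field approximation for proportional high-dimensional Linear Regression. arXiv:2310.09931.

[2] S. Mukherjee and S. Sen. Variational inference in high-dimensional linear regression. arXiv:2104.12232.

[3] F. Krzakala, A. Manoel, E. Tramel and L. Zdeborová. Variational free energies for compressed sensing. ISIT, 2014.

[4] J. Qiu and S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.

[5] M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.

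[6] Z. Yu and J. Liu. Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768.

[7] H. Daniels. Saddlepoint approximations in statistics. Ann. Math. Statist., 1954.

[8] R. Jackiw. Functional evaluation of the effective potential. Phys. Rev. D, 1974.

[9] P. Etingof. Mathematical ideas and notions of quantum field theory. arXiv:2409.03117.

[10] T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. J. Phys. A, 1982.

[11] M. Opper, U. Paquet and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. JMLR, 2013.

[12] A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[13] V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. STOC, 2019.

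[14] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields, 2022.

[15] H. Guo, D. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

[16] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.

[17] R. Giordano, T. Broderick and M. Jordan. Linear response methods for accurate covariance estimates from mean field variational Bayes. NeurIPS, 2015.

[18] A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. J. Eur. Math. Soc., 2024.

[19] J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal., 2012.

[20] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab., 2014.

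[21] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.

[22] A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.

[23] P. Berman and M. Karpinski. On some tighter inapproximability results. ICALP, 1999.

# Supplementary Materials

## A Technical lemmas and basic facts

**Proof of Lemma 1.** On $[-M,M]$ the variance is at most $M^2$, and $e^{|s|/M}\le e^2<8$.

For a mixture with variances $\Delta_k^2$ and weights $q_k$, the tilt is a mixture of $\mathcal N(\Delta_k^2t,\Delta_k^2)$ with weights proportional to $q_ke^{\Delta_k^2t^2/2}$. We may assume that the variances are distinct and the largest is positive. Tilting only increases the weight of the widest component, so $\inf_t\mathbb Es^2>0$. The other weights have Gaussian decay in $t$, while the component means differ by $O(|t|)$. Hence $\sup_t\mathbb Ee^{2|s|}<\infty$. It follows that $\sup_t\mathbb E[s^2(e^{|s|/M}-1)]\to0$ as $M\to\infty$, so both conditions hold for large $M$. ∎

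From here through Section B.3 we rescale so that $M=\sigma=1$. Then $\|x_i\|^2\le\varepsilon$.

**Lemma 2 (Cumulants).** Let $\pi$ satisfy Assumption 1, and let $v(t)$ be the variance of $\pi^t$. For a measurable $\varphi:\mathbb R\to[-1,1]$, let $c(t,\alpha)=\log\int e^{t\beta+\alpha\varphi(\beta)}\pi(d\beta)$. There is an absolute $r\in(0,1)$ such that, for every real $t$, the function $c(t+z,\alpha)$ is holomorphic near the set $|z|,|\alpha|\le r$, and on that set
$$
|\partial_z^2c-v(t)|\le v(t)/10,\qquad|\partial_z^k\partial_\alpha^jc|\le C^kk!\,v(t)\quad(k\ge2,\ j\le2).
$$

*Proof.* Let $g(z,\alpha)=\mathbb Ee^{zs+\alpha\varphi}$ under $\pi^t$, and write $v=v(t)\le 1$. For $|z|,|\alpha|\le1/2$, Assumption 1 and Cauchy–Schwarz give $|\partial_z^2g|\le Cv$, $|\partial_zg|\le C\sqrt v$ and $|\partial_\alpha g|\le C$. So $|g-1|\le1/2$ on a smaller bidisc of absolute radius. There $\partial_z^2c=\partial_z^2g/g-(\partial_zg/g)^2$ is bounded by $Cv$, and it equals $v$ at the origin. Apply Cauchy's estimates and shrink the radius. ∎

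Call a prior *regular* if its cumulant function $c$ and $v=c''$ satisfy, for real $t$, complex $|z|\le r$ and $k\ge2$,
$$
v(t)\le2,\qquad|c''(t+z)-v(t)|\le v(t)/4,\qquad|c^{(k)}(t+z)|\le C^kk!\,v(t).\tag{2}
$$
By Lemma 2, the normalization of $e^{\alpha\varphi}\pi$ is regular for all real $|\alpha|\le r$.

For a regular prior, let $s$ be the centered variable under $\pi^t$ and put $\bar c(u)=\log\mathbb Ee^{us}$. The identity $\mathbb E[s^2e^{us}]=(\bar c''+\bar c'^2)e^{\bar c}$, used at $u=\pm r$, gives
$$
\mathbb E[s^2e^{r|s|}]\le Cv(t).\tag{3}
$$

**Lemma 3 (Critical points).** Let $f$ be holomorphic near the ball $\|z\|\le R$ in $\mathbb C^n$. Suppose $\|\nabla^2f-I\|\le1/2$ on the ball and $\|\nabla f(0)\|\le R/2$. Then $f$ has a unique critical point $z_*$ in the ball, and
$$
\|z_*\|\le2\|\nabla f(0)\|,\qquad|f(z_*)-f(0)|\le3\|\nabla f(0)\|^2 .
$$
The point $z_*$ is real if $f$ is real on $\mathbb R^n$, and it depends holomorphically on holomorphic parameters.

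*Proof.* The map $z\mapsto z-\nabla f(z)$ is a $\frac12$-contraction of the ball, and $z_*$ is the uniform limit of its iterates from $0$. Taylor expansion at $z_*$ gives $|f(0)-f(z_*)|\le\frac34\|z_*\|^2$. ∎

We write $\operatorname{crit}f=f(z_*)$.

Definition 2 makes sense for any smooth $S$ with invertible Hessian: place $\nabla^{k_j}S$ at vertex $j$ and contract along each edge with $-(\nabla^2S)^{-1}$. Adding an affine function to $S$ does not change the $\Gamma_\ell$. A linear change of coordinates shifts $\Gamma_1$ by a constant and preserves the other terms. The next lemma is the classical theorem on the effective action; see [8] and [9, Chapter 3].

**Lemma 4 (Laplace expansion).** Let $S$ be smooth and strongly convex on $\mathbb R^n$. As $\hbar\uparrow0$,
$$
\hbar\log\Big[(2\pi|\hbar|)^{-n/2}\int e^{S(\theta)/\hbar}d\theta\Big]
$$
has an asymptotic power series in $\hbar$. This series is the value of $S+\sum_{\ell\ge1}\hbar^\ell\Gamma_\ell$ at its formal critical point near the minimizer of $S$. The expansion is locally uniform in smooth, uniformly strongly convex families.

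We recall the reason, which also fixes the signs. By Wick's formula, the terms of order $\hbar^\ell$, $\ell\ge2$, are the sum in Definition 2 at the minimizer, with bridges allowed. Cutting all bridges turns a connected diagram into a tree whose nodes are single vertices or bridgeless diagrams with external legs. These nodes sum to $\nabla^kS$ and $\hbar^\ell\nabla^k\Gamma_\ell$, because differentiation attaches a leg to a vertex or to the middle of an edge. The sum over such trees, with $-(\nabla^2S)^{-1}$ on the edges, is the critical value. We use Lemma 4 only in fixed dimension, to identify coefficients.

**Lemma 5 (Bridgeless networks).** Let $\xi_i$ be real vectors and $w_i\ge0$, with $\|\xi_i\|^2\le\varepsilon$ and $\sum_iw_i\xi_i\xi_i^T\preceq I$. Consider a connected bridgeless multigraph with a root $o$, in which:

- the root, of degree $d$, carries a tensor $u_1\otimes\dots\otimes u_d$;
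- every other vertex $j$, of degree $k_j$, carries $\sum_iw_if_j(i)\,\xi_i^{\otimes k_j}$, with complex $|f_j(i)|\le1$;
- every edge carries a complex matrix of norm at most one.

Then the full contraction has modulus at most $\prod_{l}\|u_l\|\prod_{j\ne o}\varepsilon^{(k_j-2)/2}$.

*Proof.* For a tensor $A$ of order $k\ge1$, we have $\sum_iw_i|\langle\xi_i^{\otimes k},A\rangle|^2\le\varepsilon^{k-1}\|A\|_F^2$. This follows by using $\|\xi_i\|^2\le\varepsilon$ in $k-1$ slots and the matrix inequality in the remaining slot. Now view a vertex tensor of degree $k$ as an operator from some of its legs to the others, with both sets nonempty. By Cauchy–Schwarz, its norm is at most $\varepsilon^{(k-2)/2}$.

We induct on the number of edges. A single self-loop is immediate.

Suppose first that the graph is the union of two connected, edge-disjoint subgraphs, each with an edge, that share exactly one vertex $j$. Both are bridgeless. If $j=o$, the contraction factorizes and induction applies. Otherwise, let $d'$ be the degree of $j$ in the part not containing $o$. For each index $i$ at $j$, that part is a network with root tensor $\xi_i^{\otimes d'}$. By induction, its value is at most $\varepsilon^{d'/2}$ times the factors of its other vertices. Absorb this value into $f_j(i)$ and apply induction to the part containing $o$. The total exponent at $j$ is $d'/2+(k_j-d'-2)/2$, as required.

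In the remaining case, the graph has no self-loop and no cut vertex. Choose an edge $e=oj_*$. By the $st$-numbering theorem [22], the vertices can be ordered with $o$ first and $j_*$ last so that every other vertex has an earlier and a later neighbor. Orient all edges except $e$ forward, and orient $e$ out of $j_*$. Each non-root vertex now has an incoming and an outgoing edge. The contraction is obtained by starting with $d-1$ root vectors, applying the vertex and edge operators in order (tensored with identities), and pairing with the last root vector along $e$. Multiplying norms proves the bound. ∎

## B Proofs

The proofs of Theorem 1(a) and of the two-sided inequality in Theorem 1(b) use only that the priors are regular. Throughout, $c_0$ is chosen sufficiently small, after all other constants.

### B.1 Bounds on the loop terms and convexity

Let $S$ be built from any collection of "old" columns. Let $x$ be a further "new" column, with prior $\pi$ and cumulant function $c$. Fix $\theta_0\in\mathbb R^n$, put $H_0=\nabla^2S(\theta_0)$, and use the coordinates $\theta=\theta_0+H_0^{-1/2}z$. Set
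$$
\tilde x_i=H_0^{-1/2}x_i,\quad \tilde x=H_0^{-1/2}x,\quad v_i=c_i''(x_i\cdot\theta_0),\quad v=c''(x\cdot\theta_0),\quad R=r/\sqrt\varepsilon .
$$
Then
$$
\|\tilde x_i\|^2,\|\tilde x\|^2\le\varepsilon,\qquad\sum_iv_i\tilde x_i\tilde x_i^T\preceq I,\qquad\gamma:=v\|\tilde x\|^2\le2\varepsilon .\tag{4}
$$
Let $\Gamma_\ell(z;\lambda)$ be the loop terms of $S(\theta)+\lambda c(x\cdot\theta)$, and let $K$ be the Hessian of this function in $z$.

**Lemma 6.** For complex $\|z\|\le R$ and $|\lambda|\le1/(10\varepsilon)$, the $\Gamma_\ell$ are holomorphic, and
$$
\|K-I\|\le\tfrac14+\tfrac52|\lambda|\varepsilon,\qquad\|\nabla_z^2\Gamma_\ell\|\le(C\ell\varepsilon)^\ell,\qquad|\partial_\lambda\Gamma_\ell|\le\frac\gamma\varepsilon(C\ell\varepsilon)^\ell .
$$

*Proof.* Since $|\tilde x_i\cdot z|\le r$ and $|\tilde x\cdot z|\le r$, the first bound follows from (2) and (4). It gives $\|K^{-1}\|\le2$ and holomorphy. By (2), the derivative tensor of order $k\ge3$ is $C^kk!$ times a vertex tensor of Lemma 5, with weights $v_i/2$ for the old columns and $|\lambda|v/2$ for the new one.

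Differentiate an $\ell$-loop diagram in two unit directions $u_1,u_2$. Each derivative either adds a leg to a vertex, or inserts in an edge a vertex of degree three with one free leg. Join the two free legs to a new root carrying $u_1\otimes u_2$. The resulting graph is bridgeless, and $\sum_{j\ne o}(k_j-2)=2\ell$. Lemma 5 gives the factor $\varepsilon^\ell$.

A derivative in $\lambda$ either replaces a vertex of degree $d$ by $c^{(d)}\tilde x^{\otimes d}$, or inserts such a vertex with $d=2$ in an edge. Take that vertex as the root. Since $v\|\tilde x\|^d\le\gamma\varepsilon^{(d-2)/2}$, Lemma 5 gives the factor $\gamma\varepsilon^{\ell-1}$.

The derivatives of $\Gamma_1=-\frac12\log\det K+\text{const}$ are sums of at most two networks of the same kinds. This settles $\ell=1$.

For $\ell\ge2$, it remains to count. A diagram has $m\le2\ell-2$ vertices and $E=m+\ell-1\le3\ell$ edges. Differentiation produces $O(\ell^2)$ terms, each with a constant at most $C^\ell\prod_jk_j!$. These factorials cancel those in Definition 2. There are at most $C^\ell$ degree sequences, each with at most $(2E-1)!!$ pairings. Finally,
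$$
\frac{(2E-1)!!}{m!}\le\frac{2^EE!}{m!}\le8^\ell(3\ell)^{\ell-1}.\qquad∎
$$

We will repeatedly use that, when $CN\varepsilon|\hbar|\le1/2$,
$$
\sum_{\ell=1}^N(C\ell\varepsilon|\hbar|)^\ell\le C\varepsilon|\hbar|\sum_{\ell\ge1}\ell\,2^{1-\ell}=4C\varepsilon|\hbar| .\tag{5}
$$

**Proof of Theorem 1(a).** Take $z=\lambda=0$. Since $\theta_0$ is arbitrary,
$$
\pm\nabla_\theta^2\Gamma_\ell\preceq(C\ell\varepsilon)^\ell H\quad\text{on }\mathbb R^n.\tag{6}
$$
Now use (5) and $L=-2\Gamma_1$. ∎

### B.2 Adding one column

Write $\Psi_{\rm old}^\eta(y)$ and $\Psi_{\rm new}^\eta(y)$ for the level-$N$ values without and with the new column.

**Proposition 7.** For every $y$, the ratio
$$
e^{-\Psi^\eta_{\rm new}(y)}\int e^{\Psi^\eta_{\rm old}(y-\beta x)}\pi(d\beta)\tag{7}
$$
is at most one for $\eta=\delta$ and at least one for $\eta=-\delta$.

*Proof.* **Step 1: local form of the ratio.** Fix $\theta_0$ and use the notation of Section B.1. Put $t=x\cdot\theta_0$. Let $s=\beta-c'(t)$ with $\beta\sim\pi^t$, and let $\mathbb E$ denote expectation over $s$. For a function $f$ of $z$, write $\bar f(z)=f(z)-f(0)-z\cdot\nabla f(0)$. Define
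$$
F_\hbar(z)=S+\sum_{\ell=1}^N\hbar^\ell\Gamma_\ell(z;0),\qquad
D_\hbar(z)=\bar c(\tilde x\cdot z)+\sum_{\ell=1}^N\hbar^{\ell-1}\big[\Gamma_\ell(z;\hbar)-\Gamma_\ell(z;0)\big].
$$
Let $L(z)=-2\Gamma_1(z;0)$ be the old log-determinant, and let $\Lambda(z)=-2\Gamma_1(z;1)-L(z)$ be its increment. For $|\eta|\le1$, set
$$
a_\eta(s)=\min_{z\in\mathbb R^n}\{\bar F_1+\eta\bar L+s\,\tilde x\cdot z\},\qquad
b_\eta=\min_{z\in\mathbb R^n}\{\bar F_1+\eta\bar L+D_1+\eta\Lambda\},
$$
$$
\Theta(\eta)=b_\eta-\log\mathbb Ee^{a_\eta(s)} .
$$

Given $y$ and $\eta$, choose $\theta_0$ to minimize the strongly convex function $(\Phi_N+\eta L)_{\rm old}(\theta)+c(x\cdot\theta)-\theta\cdot y$. Then $y'=y-c'(t)x$ is the gradient of $(\Phi_N+\eta L)_{\rm old}$ at $\theta_0$. Substitution gives
$$
\Psi_{\rm old}^\eta(y-\beta x)=\Psi_{\rm old}^\eta(y')+st+a_\eta(s),\qquad
\Psi^\eta_{\rm new}(y)=\Psi^\eta_{\rm old}(y')+c(t)-tc'(t)+b_\eta .
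$$
Hence (7) equals $e^{-\Theta(\eta)}$. It suffices to prove, for every fixed $\theta_0$, that
$$
\Theta'(\eta)\ge\gamma/2\quad(|\eta|\le1),\qquad|\Theta(0)|\le\gamma\,(CN\varepsilon)^N .\tag{8}
$$
Indeed, (8) gives $\Theta(-\delta)\le0\le\Theta(\delta)$ when $C_0\ge2C$.

**Step 2: the derivative in $\eta$.** By Lemma 6 and (5), both functions minimized in Step 1 have Hessian within $1/2$ of $I$ on the complex ball $\|z\|\le R$. By Theorem 1(a), a real critical point of either is its global minimizer.

On the ball, $D_1-\bar c(\tilde x\cdot z)$ and $\Lambda$ are bounded by $C\gamma$, and $|\bar L(z)|\le C\varepsilon\|z\|^2$. Also $\bar c(0)=\bar c'(0)=0$. By Cauchy's estimate and Lemma 3, the minimizer for $b_\eta$ satisfies $\|z_*\|\le C\gamma/R$. Since $\Lambda(0)=\log(1+\gamma)$, the envelope theorem gives
$$
\partial_\eta b_\eta=\bar L(z_*)+\Lambda(z_*)=\gamma+O(\varepsilon\gamma).
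$$

Next let $z_*$ be the minimizer for $a_\eta(s)$. We have $a_\eta(s)\le0$ and $\partial_\eta a_\eta(s)=\bar L(z_*)$. There are two cases.

- If $|s|\|\tilde x\|\le R/2$, Lemma 3 gives $|a_\eta(s)|\le3s^2\|\tilde x\|^2$ and $|\partial_\eta a_\eta(s)|\le C\varepsilon s^2\|\tilde x\|^2$.
- Otherwise $s^2\|\tilde x\|^2\ge R^2/4\ge1$. Put $f=\bar F_1+\eta\bar L$. Integrating (6) along segments gives $|\bar L|\le C\varepsilon f$ on $\mathbb R^n$. Strong convexity gives $f\ge\|\theta-\theta_0\|^2/4$. Since $a_\eta(s)\le 0$, we obtain $f(z_*)\le2|s|\sqrt{\varepsilon f(z_*)}$, that is, $f(z_*)\le4\varepsilon s^2$. Hence $|\partial_\eta a_\eta(s)|\le C\varepsilon s^4\|\tilde x\|^2$.

In both cases,
$$
0\le1-e^{a_\eta(s)}\le3s^2\|\tilde x\|^2 .\tag{9}
$$
Thus $\mathbb Ee^{a_\eta(s)}\ge1-3\gamma\ge1/2$. By (3), $|\partial_\eta\mathbb Ee^{a_\eta(s)}|\le C\varepsilon\gamma$. Therefore $\Theta'(\eta)=\gamma+O(\varepsilon\gamma)$, which proves the first part of (8).

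**Step 3: holomorphic extension in $\hbar$.** Fix a small absolute constant $\tau\le r/4$, and put
$$
\rho=\frac\tau{N\varepsilon},\qquad\rho_s=\frac\tau{(N+|s|)\varepsilon}.
$$
We take $c_0\le\tau/2$, so that $\rho\ge2$. Define
$$
a(\hbar,s)=\hbar^{-1}\operatorname{crit}\big(\bar F_\hbar+\hbar s\,\tilde x\cdot z\big),\qquad b(\hbar)=\hbar^{-1}\operatorname{crit}\big(\bar F_\hbar+\hbar D_\hbar\big).
$$
Up to an affine function, $\bar F_\hbar+\hbar D_\hbar$ equals $S+\hbar c(x\cdot\theta)+\sum_{\ell\le N}\hbar^\ell\Gamma_\ell(z;\hbar)$. So for $|\hbar|\le\rho$, Lemma 6 and (5) place both Hessians within $1/2$ of $I$ on the ball.

For $|\hbar|\le\rho_s$ we have $\|\hbar s\tilde x\|\le R/2$, and Lemma 3 gives
$$
|a(\hbar,s)|\le3|\hbar|s^2\|\tilde x\|^2\le3\tau|s| .\tag{10}
$$
For $|\hbar|\le\rho$, Lemma 6 and (5) give $|D_\hbar-\bar c(\tilde x\cdot z)|\le C\gamma|\hbar|$ on the ball. Hence $\|\nabla D_\hbar(0)\|\le C\gamma|\hbar|/R$. Since $\gamma\rho\le2\tau$ and $\rho/R^2\le\tau/r^2$, Lemma 3 applies and gives
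$$
|b(\hbar)|\le C\gamma|\hbar|\le C .\tag{11}
$$
Both functions are holomorphic on their discs, with a removable singularity at zero. Moreover $b(1)=b_0$, and $a(1,s)=a_0(s)$ whenever $\rho_s\ge2$.

**Step 4: the Taylor coefficients agree.** Write $e^{a(\hbar,s)}=\sum_jA_j(s)\hbar^j$ and $e^{b(\hbar)}=\sum_jB_j\hbar^j$. We claim that
$$
\mathbb EA_j(s)=B_j\qquad(0\le j\le N).\tag{12}
$$
In this step everything except $\hbar$ is fixed, and no uniformity is needed.

For small $\hbar<0$, let $\langle\cdot\rangle_\hbar$ be expectation under the density on $\mathbb R^n$ proportional to $\exp\{(S-z\cdot\nabla F_\hbar(0))/\hbar\}$. Apply Lemma 4 to the family $S+\lambda\bar c(\tilde x\cdot z)-J\cdot z$. Take $(J,\lambda)$ equal in turn to
$$
(\nabla F_\hbar(0),\,0),\qquad(\nabla F_\hbar(0)-\hbar s\tilde x,\,0),\qquad(\nabla F_\hbar(0),\,\hbar).
$$
With the loop series truncated at $N$, the three critical values are $F_\hbar(0)$, $F_\hbar(0)+\hbar a(\hbar,s)$ and $F_\hbar(0)+\hbar b(\hbar)$, up to a common term from the change of coordinates.

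All three critical points are $O(\hbar)$, and $\lambda=O(\hbar)$. Restoring the terms with $\ell>N$ therefore changes each value by the same quantity $\hbar^{N+1}\Gamma_{N+1}(0;0)$, up to $O(\hbar^{N+2})$. Taking ratios of the integrals gives
$$
\langle e^{s\tilde x\cdot z}\rangle_\hbar=e^{a(\hbar,s)}+O(\hbar^{N+1}),\qquad
\langle e^{\bar c(\tilde x\cdot z)}\rangle_\hbar=e^{b(\hbar)}+O(\hbar^{N+1}).
$$
On the other hand, for smooth $f$ of at most Gaussian growth, Laplace's method gives $\langle f\rangle_\hbar\sim\sum_j\hbar^j(\mathcal D_jf)(0)$. Here the $\mathcal D_j$ are differential operators of finite order that do not depend on $f$. Applying $\mathcal D_j$ at zero to the identity $e^{\bar c(\tilde x\cdot z)}=\mathbb Ee^{s\tilde x\cdot z}$ proves (12).

**Step 5: evaluation at $\hbar=1$.** We have $A_0=B_0=1$. By (10) and Cauchy's estimate applied to $e^a-1$,
$$
|A_j(s)|\le3s^2\|\tilde x\|^2e^{3\tau|s|}\rho_s^{1-j}\qquad(j\ge1).
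$$
It follows that, for every real $s$,
$$
\Big|e^{a_0(s)}-\sum_{j\le N}A_j(s)\Big|\le9s^2\|\tilde x\|^2e^{3\tau|s|}(2/\rho_s)^N .\tag{13}
$$
If $\rho_s\ge2$, this follows by summing the tail of the series. If $\rho_s<2$, use (9) together with $\sum_{j=1}^N\rho_s^{1-j}\le2(2/\rho_s)^N$.

Now $(2/\rho_s)^N\le(2N\varepsilon/\tau^2)^Ne^{\tau|s|}$ and $4\tau\le r$. By (3), the expectation of the right side of (13) is at most $\gamma(CN\varepsilon)^N$. In the same way, (11) gives $|e^{b_0}-\sum_{j\le N}B_j|\le C\gamma\rho^{-N}$. Combining these bounds with (12),
$$
|\mathbb Ee^{a_0(s)}-e^{b_0}|\le\gamma(CN\varepsilon)^N .
$$
Both terms on the left are at least $1/2$, so the second part of (8) follows. ∎

**Proof of Theorem 1(b).** With no columns, all loop terms vanish and $\Psi_N^\eta(y)=-\|y\|^2/2=\log\mathcal Z_0(y)$. By (1) and Proposition 7, the inequalities $\Psi_N^{-\delta}(y)\le\log\mathcal Z_j(y)\le\Psi_N^\delta(y)$, for all $y$, are preserved when a column is added. The last assertion follows from $0\le L\le\mathcal I$. ∎

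**Proof of Corollary 3.** Let $\Omega=I+\Delta^2\sum_ix_ix_i^T$. Consider the model with priors $\pi_i$, columns $\Omega^{-1/2}x_i$ and response $\Omega^{-1/2}y$, and mark its quantities with primes. Integrating out the Gaussian components gives $\log\mathcal Z=\log\mathcal Z'-\frac12\log\det\Omega$.

Also $S(\theta)=S'(\Omega^{1/2}\theta)$, so $\Phi_N(\theta)=\Phi_N'(\Omega^{1/2}\theta)-\frac12\log\det\Omega$. Finally, $x_i^T\Omega^{-1}x_i\le P_{ii}/\Delta^2\le\varepsilon$. Apply Theorem 1 to the primed model. ∎

### B.3 Marginals and coverage

Fix measurable functions $\varphi_i$ with values in $[-1,1]$. For $\alpha\in[-r,r]^p$, replace $\pi_i$ by $e^{\alpha_i\varphi_i}\pi_i$, and write $\mathcal Z(\alpha)$, $\Phi_N(\theta;\alpha)$ and $\Psi_N(\alpha)$ for the resulting quantities. Normalizing these priors shifts $\log\mathcal Z$ and $\Psi_N$ equally. The normalized priors are regular, and their log-determinant is at most $2\mathcal I$. Therefore
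$$
\log\mathcal Z(\alpha)\le\Psi_N(\alpha)+2\delta\mathcal I .\tag{14}
$$
Since $\partial_\alpha\partial_t^kc_i(t,0)=\partial_t^k\pi_i^t(\varphi_i)$, the chain rule gives $\partial_{\alpha_i}\Phi_N(\hat\theta;0)=\hat\mu_i(\varphi_i)$.

We next show that $\|\nabla_\alpha^2\Phi_N\|\le C$ on $[-r,r]^p$. The Hessian of $S$ in $\alpha$ is diagonal, and its entries are variances of the $\varphi_i$, so they are at most one.

For the loop terms, use the coordinates of Section B.1 for the perturbed priors. Fix a unit vector $u\in\mathbb R^p$ and set $\xi_i=(\tilde x_i,\sqrt\varepsilon\,u_i)\in\mathbb R^{n+1}$. Then $\|\xi_i\|^2\le2\varepsilon$ and $\sum_iv_i\xi_i\xi_i^T\preceq CI$. Extend the edge matrices by zero in the last coordinate.

A derivative in direction $u$ acts on a vertex tensor, or on the Hessian in an edge. It replaces $\partial_t^kc_i$, where $k\ge2$, by $u_i\,\partial_\alpha\partial_t^kc_i$. The new coefficient is bounded by Lemma 2. The factor $u_i=\xi_i\cdot e_{n+1}/\sqrt\varepsilon$ is an extra leg, contracted with a vector of norm $\varepsilon^{-1/2}$. The proof of Lemma 6 thus gives $|u^T\nabla_\alpha^2\Gamma_\ell\,u|\le\varepsilon^{-1}(C\ell\varepsilon)^\ell$. By (5), these bounds sum to at most $C$.

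Now bound $\Psi_N(\alpha)$ from above by evaluating its objective at $\hat\theta$. With (14) and Theorem 1(b), this gives
$$
\log\mathbb E_\mu e^{\sum_i\alpha_i\varphi_i(\beta_i)}\le\sum_i\alpha_i\hat\mu_i(\varphi_i)+C\|\alpha\|^2+3\delta\mathcal I .\tag{15}
$$

**Proof of Theorem 2.** Let $m_i$ be the total mass of $|\mu_i-\hat\mu_i|$, and choose $\varphi_i$ with $(\mu_i-\hat\mu_i)(\varphi_i)=m_i$. By Jensen's inequality and (15),
$$
\sum_i\alpha_im_i\le C\|\alpha\|^2+3\delta\mathcal I .
$$
Taking $\alpha_i=c\min(m_i,1)$ with $c$ small gives
$$
\sum_im_i\min(m_i,1)\le C\delta\mathcal I .\tag{16}
$$
Passing to the positive part of $\hat\mu_i$ does not increase its $L^1$ distance from $\mu_i$, and normalizing adds at most $m_i$. Hence $d_{\rm TV}(\mu_i,Q_i)\le\min(m_i,1)$, and (16) proves the theorem. ∎

**Proof of Corollary 2.** Given $y$, we have $\beta^\star\sim\mu$. Put $\omega=\delta\mathcal I/p\le1$. By (16) and Cauchy–Schwarz, $\sum_im_i\le Cp\sqrt\omega$. Hence $\sum_i|\hat\mu_i(I_i)-Q_i(I_i)|\le Cp\sqrt\omega$. Apply (15) with $\varphi_i=\mathbf 1_{I_i}$ and all $\alpha_i$ equal to $h$. For $|h|\le r$,
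$$
\log\mathbb E\big[e^{hp(\mathcal R-\mathcal R_0)}\mid y\big]\le Cp(h^2+\omega).
$$
Markov's inequality with $h=\pm cu$ finishes the proof. ∎

### B.4 Proof of Theorem 3

Put $\varepsilon=1/\sigma^2\le1/2$. For a graph with $\nu$ vertices, edge set $E$ and maximum degree three, let $U$ be the least number of edges left uncut by a bipartition. There is an absolute $\gamma_0>0$ such that computing $U$ within $\gamma_0\nu$ is NP-hard [23].

**The design.** We choose below positive integers $W$, $B$ and $m$, with $m$ odd, that depend only on $\varepsilon$. There are $p=\nu Bm$ coefficients $\beta_{u,b,j}$, where $u$ is a vertex, $b\le B$ and $j\le m$. Let $T_{u,b}=\sum_j\beta_{u,b,j}$. Define $A:\mathbb R^\nu\to\mathbb R^{\nu B}\oplus\mathbb R^E\oplus\mathbb R^\nu$ by
$$
A\phi=\Big((\phi_u)_{u,b},\ \big(W(\phi_u+\phi_{u'})\big)_{uu'\in E},\ \phi\Big).
$$
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $A$, and set $X\beta=\Pi(T,0,0)$. The matrix $X$ is rational and computable in polynomial time. Its columns have norm at most one, and $\|X\|^2\le m$. It has at most $p$ rows, and we add zero rows to make it square.

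Since $\|X\beta\|^2=\min_\phi\|(T,0,0)-A\phi\|^2$, Gaussian integration gives
$$
\mathcal Z=\Big(\frac\varepsilon{2\pi}\Big)^{\nu/2}\det(A^TA)^{1/2}\int e^{-\frac J2\sum_{uu'\in E}(\phi_u+\phi_{u'})^2-\frac\varepsilon2\|\phi\|^2}\prod_uw(\phi_u)^B\,d\phi .\tag{17}
$$
Here $J=\varepsilon W^2$ and $w(t)=\mathbb Ee^{-\varepsilon(T_0-t)^2/2}$, where $T_0$ is a sum of $m$ independent signs. The eigenvalues of $A^TA$ lie in $[1,\,B+1+6W^2]$.

**The function $w$.** Let $q=e^{-\pi^2/(2\varepsilon)}$. Poisson summation gives
$$
\vartheta(t):=\sum_{k\text{ odd}}e^{-\varepsilon(k-t)^2/2}=\sqrt{\frac\pi{2\varepsilon}}\sum_{l\in\mathbb Z}q^{l^2}\cos\big(\pi l(t-1)\big).
$$
The ratios of consecutive binomial coefficients show that, for all odd $k$,
$$
1-k^2/m\le\mathbb P(T_0=k)/\mathbb P(T_0=1)\le1 .
$$
Put $w_*=\mathbb P(T_0=1)\vartheta(1)$ and fix $\zeta\in(0,1)$. Since $1-\cos\pi\zeta\ge2\zeta^2$ and $\sum_lq^{l^2}\le2$,
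$$
w(t)\le w_*\ \text{ for all }t,\qquad w(t)\le w_*(1-2q\zeta^2)\ \text{ for }|t|<1-\zeta .\tag{18}
$$
Take $B=\lceil3J/(q\zeta^2)\rceil$, and let $m$ be the least odd integer above $B/\varepsilon$. We will take $J$ larger than a large absolute constant, so $B$ is large and $B^{-1/2}\le\zeta$.

For $\big||t|-1\big|\le B^{-1/2}$, the Fourier series gives $\vartheta(t)\ge\vartheta(1)(1-C/B)$. For such $t$ we also have $\sum_{k\text{ odd}}k^2e^{-\varepsilon(k-t)^2/2}\le C\vartheta(1)/\varepsilon$. Therefore
$$
w(t)^B\ge w_*^B(1-C/B)^B\ge c\,w_*^B .\tag{19}
$$

**Upper bound on the integral.** Call a vertex $u$ bad if $|\phi_u|<1-\zeta$, and suppose there are $k$ bad vertices. At least $U-3k$ edges join two good vertices of the same sign. Each contributes at most $-2J(1-\zeta)^2$ to the exponent in (17). By (18), each bad vertex contributes an additional factor of at most $e^{-2Bq\zeta^2}\le e^{-6J}$. So the integrand is at most
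$$
w_*^{\nu B}\,e^{-2J(1-\zeta)^2U}\,e^{-\varepsilon\|\phi\|^2/2}.
$$

**Lower bound on the integral.** Restrict to the cube of half-width $B^{-1/2}$ around an optimal sign vector. By (19), the integrand there is at least
$$
w_*^{\nu B}\,e^{-2JU-CJ\zeta\nu-C\nu}.
$$

**Conclusion.** Since $U\le3\nu/2$, these bounds and (17) give
$$
\big|\log\mathcal Z-\nu B\log w_*+2JU\big|\le C\nu\big(J\zeta+\varepsilon^{-1}+\log(J/\zeta)\big).
$$
First choose $\zeta$ to be a small absolute constant. Then take $W=\lceil C_1/\varepsilon\rceil$ with $C_1$ a large absolute constant, so that $J\asymp C_1^2/\varepsilon$. The right side is then at most $\gamma_0J\nu$. Also $\gamma_0J\ge1$, and $Bm\le e^{C/\varepsilon}$ for an absolute $C$.

The number $B\log w_*$ depends only on $\sigma$, so a rational approximation to it can be built into the reduction. An estimate of $\log\mathcal Z$ with error at most $p\,e^{-2C/\varepsilon}\le\nu/2$ therefore determines $U$ within $\gamma_0\nu$. This proves Theorem 3. ∎
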